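# Cuts from Slacks: A Branching Rule for Linear Inequalities over Integers That Terminates without Variable Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a polynomial-time branching rule for Simplex-based solvers of linear integer arithmetic. It takes a rational point and $m$ inequalities in $n$ variables with integer coefficients of magnitude at most $a_{max}$. It either rounds the point to an integer point without violating any inequality that held before, or cuts it off by a disjunction with coefficients at most $n\,a_{max}$. Over all points, the rule returns only $O\big((1+m/n)\log(2n\,a_{max})\big)^n$ different disjunctions, and their normals come from a set that depends only on the constraint matrix.

Consequently, branch-and-bound and DPLL(T) with this rule terminate on bounded and unbounded inputs alike, whichever points the LP solver returns. For fixed $n$, the branch-and-bound tree has polynomial size. For Boolean combinations of inequalities, the dependence on $m$ is optimal up to a factor $2^{O(n)}$. For fixed $n$, the dependence on $a_{max}$ is optimal up to doubly logarithmic factors, among rules that use polynomially many disjunctions and one set of normals for all right-hand sides.

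## 1 Introduction

Verification tools constantly ask whether a system $Ax\le b$, or a Boolean combination of such inequalities, has an integer solution. Most solvers solve the LP-relaxation and then exclude the fractional point $v$ that it returns. Conventional branch-and-bound does so by splitting on a variable. The Cuts-from-Proofs algorithm of Dillig, Dillig and Aiken [1] examines the *defining constraints* of $v$, those that are tight there. From their Hermite normal form it derives an equation without integer solutions, and it branches around that equation. Variants of this technique have been adopted in SMT solvers [2, 3].

The guarantees for this approach are weak. The termination proof in [1] encloses the problem in an a priori box, and it discards equations whose coefficients exceed a threshold $\alpha\ge n\,a_{max}$. The number of steps can be exponential even in the plane. Consider the following variant of Chvátal's triangle, with an integer $h\ge3$:

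$$y\le hx,\qquad y\le h(1-x),\qquad y\ge1. \tag{1}$$

Suppose the LP solver always returns the highest vertex. The algorithm of [1, §3.1] then sees two constraints $y\le kx$ and $y\le l(1-x)$, initially with $k=l=h$. Depending on their order, the Hermite normal form yields

$$(1-k)x+y=\tfrac{l}{k+l}\qquad\text{or}\qquad (l-1)x+y=l-\tfrac{l}{k+l}.$$

In either case one branch merely lowers $k$ or $l$ by one, so the algorithm takes at least $h-2$ steps. Yet the same two constraints imply $x=\frac12$, with the tiny multipliers $\pm\frac1{2h}$, and branching around this equation refutes (1) at once.

The example suggests looking for equations with small multipliers. The defining constraints have a further limitation: after a few branches, a vertex may be defined by earlier branches alone and say nothing about the input. We therefore give every input inequality a weight, roughly the inverse of its *slack* at $v$, and look for multipliers that are small relative to the slacks. If they exist, the resulting branch belongs to a short list that is fixed in advance. If they do not, there is enough room around $v$ to round it to a solution.

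Our contributions are the following.

- We give a polynomial-time rule that rounds or cuts off any rational point. It uses one lattice reduction, solves no linear program, and always respects the threshold $n\,a_{max}$ of [1].
- We bound the number of disjunctions that the rule can ever return (Theorem 1). The bound does not depend on $b$. For $m=O(n)$ it is $(\log n)^{O(n)}$ when $a_{max}$ is polynomial in $n$, and $2^{O(n)}$ when the subdeterminants of $A$ are $2^{O(n)}$.
- We deduce termination without variable bounds, for every LP solver and every search order, and a polynomial tree size for fixed $n$ (Theorem 2).
- We prove two lower bounds. For Boolean combinations, the dependence on $m$ is essentially optimal (Theorem 3). For fixed $n$, so is the dependence on $a_{max}$, if the normals may not depend on $b$ (Theorem 4).

These results concern solvers that branch at the points an LP solver hands them. They do not improve the best running time known for integer programming, and we report no experiments.

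## 2 Technical Background

### 2.1 Splits and Formulas

Throughout, $A$ is an $m\times n$ integer matrix with nonzero rows $a_1,\dots,a_m$, and $b\in\mathbb Z^m$. Logarithms are to base 2 unless marked otherwise, $\|\cdot\|$ is the Euclidean norm, and $O(X)^n$ means $(cX)^n$ for an absolute constant $c$.

Let $\Delta\ge1$ be a given integer upper bound on the absolute values of the subdeterminants of $A$. By Hadamard's inequality, $\Delta=(n\,a_{max})^n$ is always valid. Put

$$\varphi=3+\frac{\log\Delta}{n}.$$

With that choice of $\Delta$, we have $\varphi=3+\log(n\,a_{max})$.

**Definition 1 (Split)** For a nonzero integer row vector $\pi$ and an integer $\pi_0$, the *split* with *normal* $\pi$ is the open slab $\{x:\pi_0<\pi x<\pi_0+1\}$. To *branch* on it is to consider the two cases $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$.

If a vertex $v$ lies in a split, then $\pi x=\pi v$ follows from its defining constraints and has no integer solution. It is thus a proof of unsatisfiability in the sense of [1].

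**Definition 2 (Formula)** A *formula* is a Boolean combination of inequalities $ax\le c$ with integer data, called its *atoms*. We push negations to the atoms and replace $\neg(ax\le c)$ by $-ax\le-c-1$. Real solutions of a formula always refer to this *monotone* form.

### 2.2 Reduced Bases

For linearly independent vectors $u_1,\dots,u_n$, let $u_1^*,\dots,u_n^*$ be their Gram–Schmidt orthogonalization. We use the following result of Lenstra, Lenstra and Lovász [4, Propositions 1.6 and 1.26].

**Lemma 1 (LLL)** *Given a rational basis of a lattice, a deterministic polynomial-time algorithm computes a basis $u_1,\dots,u_n$ of the same lattice such that*

$$\|u_j\|^2\le2^{i-1}\|u_i^*\|^2\qquad\text{for all } j\le i. \tag{2}$$

Property (2) is preserved when all the vectors are scaled by a common factor.

## 3 The Cuts-from-Slacks Algorithm

The algorithm receives the input system $(A,b)$ and a rational point $v$. It does not see the constraints added by earlier branches. We write $I(v)=\{i:a_iv\le b_i\}$.

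### 3.1 Algorithm

Set

$$\beta=2^n,\qquad \ell=\left\lfloor\frac{\log\Delta}{n}\right\rfloor+2,$$

so that $\beta^\ell>2^n\Delta$ and $\ell+1\le\varphi$. Let $a_{m+1},\dots,a_{m+n}$ be the unit row vectors. They are not constraints and serve only to complete a basis.

1. **Weigh.** For $i\in I(v)$, compute the slack $s_i=b_i-a_iv$ and the *level*
$$k_i=\min\{\ell,\ \lfloor\log_\beta(s_i+1)\rfloor\}.$$
Give the unit rows level $\ell$. The *candidates* are the rows in $I(v)$ and the unit rows. The *weighted row* of candidate $i$ is $\beta^{-k_i}a_i$.

2. **Select.** Let $B$ initially index the unit rows. Express each weighted candidate as a linear combination of the weighted rows of $B$. If some coefficient has absolute value greater than 2, exchange that candidate for the corresponding member of $B$, and repeat. Break ties by index. At the end, let $A_B$ be the matrix of the rows in $B$, ordered by index, and let $M$ be the matrix of their weighted rows.

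3. **Reduce.** Let $k=\min_{i\in B}k_i$. Apply Lemma 1 to the rows of $\beta^{-k}M^{-1}$ and multiply the result by $\beta^k$. This gives vectors $u_r=\pi_rM^{-1}$ satisfying (2), where $\pi_1,\dots,\pi_n$ are the rows of a unimodular matrix. If $v$ is integral, return $v$. Otherwise let $j$ be the least index with $\pi_jv\notin\mathbb Z$.

4. **Round.** For $r=j,\dots,n$ in turn, choose $t_r\in(-\frac12,\frac12]$ such that
$$\pi_rv+\sum_{i=j}^{r}\frac{\langle u_r,u_i^*\rangle}{\|u_i^*\|^2}\,t_i\ \in\ \mathbb Z.$$
This is possible because the coefficient of $t_r$ is 1. Put
$$y=\sum_{i=j}^n\frac{t_i\,u_i^*}{\|u_i^*\|^2},\qquad z=v+M^{-1}y,$$
with $y$ regarded as a column. If $a_iz\le b_i$ for all $i\in I(v)$, return $z$.

5. **Branch.** Write $\pi_j=\sum_{i\in B}\lambda_ia_i$. There are two cases.

   **Case 1:** Some $i\in B$ has $|\lambda_i|\ge1$ and $a_iv\notin\mathbb Z$. Let $\pi=a_i$ for the first such $i$.

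   **Case 2:** Otherwise, let $\pi=\sum_{i\in B}(\lambda_i-[\lambda_i])\,a_i$, where $[\cdot]$ rounds toward zero.

   Return the split with normal $\pi$ and $\pi_0=\lfloor\pi v\rfloor$.

### 3.2 Discussion of the Algorithm

The set $B$ plays the role that the defining constraints play in [1]. Suppose that $v$ is defined by $n$ independent input rows and that all other rows have level $\ell$. Then $B$ consists of exactly those $n$ rows. Indeed, if $B$ contained a row of level $\ell$, some defining row would have a nonzero coefficient on it. By Cramer's rule, this coefficient would have magnitude at least $\beta^\ell/\Delta>2$. In general, $B$ also admits rows that are only nearly tight.

Note that $\Delta$ only truncates the levels and never restricts the search space. We now analyze the steps in turn.

**Lemma 2** *The algorithm runs in polynomial time, and $1\le|\det A_B|\le\Delta$.*

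*Proof* Each exchange in step 2 multiplies $|\det M|$ by more than 2, so $A_B$ remains nonsingular. Expanding along the unit rows shows that $|\det A_B|$ is 1 or the absolute value of a subdeterminant of $A$. Thus $\beta^{-n\ell}\le|\det M|\le\Delta$ at all times, and there are at most $n^2\ell+\log\Delta$ exchanges. Since $\beta^\ell\le4^n\Delta$, the weights have polynomial length. The remaining work consists of linear algebra and one application of Lemma 1. ∎

The next lemma shows that rounding can fail only if the first fractional basis vector is short.

**Lemma 3 (Rounding)** *The point $z$ of step 4 is integral. If $\|u_j\|>2^n$, then $a_iz\le b_i$ for all $i\in I(v)$.*

*Proof* We have $\pi_rz=\pi_rv+\langle u_r,y\rangle$. For $r<j$, the vector $u_r$ is orthogonal to $y$, and $\pi_rv$ is an integer. For $r\ge j$, the value $\pi_rz$ is the expression that step 4 made integral. Since the $\pi_r$ form a unimodular matrix, $z$ is integral.

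Suppose that $\|u_j\|>2^n$. By (2),

$$\|y\|^2\le\sum_{i\ge j}\frac{1}{4\|u_i^*\|^2}\le\sum_{i\ge j}\frac{2^{i-1}}{4\|u_j\|^2}<\frac{1}{4\cdot2^n}\le\frac1{4n}.$$

Let $i\in I(v)$. Step 2 ensures that $\beta^{-k_i}a_i=\mu M$ for a vector $\mu$ with $\|\mu\|\le2\sqrt n$. Therefore

$$|a_i(z-v)|=\beta^{k_i}|\mu y|<\beta^{k_i}\le s_i+1.$$

Hence $a_iz<b_i+1$. Both sides are integers, so $a_iz\le b_i$. ∎

**Lemma 4 (Small Multipliers)** *If step 5 is reached, then $\pi$ is integral and $\pi v\notin\mathbb Z$. Write $\pi=\sum_{i\in B}\lambda_i'a_i$. Then:*

(a) *$\lambda_i'=0$ whenever $k_i=\ell$, and in particular for the unit rows;*

(b) *$|\lambda_i'|\le1$ for all $i$, so every entry of $\pi$ has magnitude at most $n\,a_{max}$;*

(c) *$\big|\pi v-\sum_i\lambda_i'b_i\big|\le n4^n$, where the sum is over the $i$ with $\lambda_i'\ne0$.*

*Proof* Lemma 3 gives $\|u_j\|\le2^n$. The entries of $u_j=\pi_jM^{-1}$ are the numbers $\lambda_i\beta^{k_i}$, so

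$$|\lambda_i|\le2^n\beta^{-k_i}. \tag{3}$$

By Cramer's rule and Lemma 2, a nonzero $\lambda_i$ has magnitude at least $1/\Delta$. Since $2^n\beta^{-\ell}<1/\Delta$, we get $\lambda_i=0$ whenever $k_i=\ell$.

In Case 1, $\pi$ is an integer row that is fractional at $v$. In Case 2, $\pi$ differs from $\pi_j$ by an integer combination of rows that are integral at $v$. In both cases, then, $\pi$ is integral and $\pi v\notin\mathbb Z$. In both cases we also have $|\lambda_i'|\le\min\{1,|\lambda_i|\}$, which proves (a) and (b).

If $\lambda_i'\ne0$, then $k_i<\ell$, so $0\le s_i<\beta^{k_i+1}$. By (3), $|\lambda_i's_i|\le2^n\beta=4^n$. Since $\pi v=\sum_i\lambda_i'(b_i-s_i)$, this proves (c). ∎

Part (c) is the reason for weighting by slacks. It confines $\pi_0$ to a window of bounded length, however large $b$ and $v$ are.

**Example 1** The bound in (b) does not hold automatically for Hermite normal forms, contrary to [1, Lemma 6]. Let $H$ be the $r\times r$ lower triangular matrix with 2 on the diagonal and $-1$ everywhere below it. Let $w_1=1$ and $w_i=\lceil(w_1+\dots+w_{i-1})/2\rceil$. The matrix $[H\mid Hw]$ has entries in $\{-1,0,1,2\}$, and its Hermite normal form is $H$. For the right-hand side $(0,\dots,0,1)^T$, the resulting proof is $2(x_r+w_rx_{r+1})=1$, where $w_r\ge\frac12(3/2)^{r-2}$.

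### 3.3 Soundness and Completeness

Let

$$K=6n^3\,4^n\binom{m+n}{n}\varphi^{\,n-1}=O\big((1+m/n)\,\varphi\big)^n.$$

**Theorem 1** *There is a set $D(A)$ of at most $2n^2\binom{m+n}{n}\varphi^{n-1}$ normals, depending only on $A$ and $\Delta$, whose entries have magnitude at most $n\,a_{max}$. For every $b$, there is a set $S(A,b)$ of at most $K$ splits with normals in $D(A)$ such that the following holds. On every rational point $v$, the algorithm runs in polynomial time and returns either*

(i) *an integer point satisfying every inequality of $Ax\le b$ that $v$ satisfies, or*

(ii) *a split in $S(A,b)$ that contains $v$.*

*Proof* Let $D(A)$ consist of the normals returned for any $b$ and $v$. Let $S(A,b)$ consist of the splits returned for the given $b$ and any $v$. By Lemmas 2–4, only the sizes of these sets remain to be bounded.

The matrix given to the LLL algorithm is $A_B^{-1}\,\mathrm{diag}(\beta^{k_i-k})$. Hence $\pi_1,\dots,\pi_n$ depend only on $B$ and on the vector $(k_i-k)_{i\in B}$. There are at most $\binom{m+n}{n}$ choices of $B$. The vector has entries in $\{0,\dots,\ell\}$ and at least one of them is zero, so it has at most $n(\ell+1)^{n-1}\le n\varphi^{n-1}$ values.

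Once these two choices are made, the multiplier vector $\lambda'$ is one of $n$ unit vectors in Case 1, and it is determined by $j$ in Case 2. So at most $2n^2\binom{m+n}{n}\varphi^{n-1}$ pairs $(B,\lambda')$ can occur. This bounds $|D(A)|$.

For fixed $b$ and a fixed pair $(B,\lambda')$, Lemma 4(c) leaves at most $2n4^n+1\le3n4^n$ values for $\lfloor\pi v\rfloor$. This bounds $|S(A,b)|$. ∎

A single set of splits therefore reduces integer arithmetic to real arithmetic for all formulas over the same inequalities.

**Corollary 1** *A monotone formula over the inequalities of $Ax\le b$ has an integer solution if and only if it has a real solution outside all splits of $S(A,b)$.*

*Proof* Integer points lie in no split. Conversely, the real solutions outside the splits form a finite union of rational polyhedra. If this union is nonempty, it contains a rational point $v$. On $v$ the algorithm must have outcome (i), and by monotonicity the returned point is a solution. ∎

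## 4 Use in a Solver

Let $F$ be a formula with $m$ atoms. In this section, $(A,b)$ consists of the atoms and their negations, and $K$ is computed for these $2m$ rows. The procedure `lp_solve` may return any rational solution of a feasible system.

### 4.1 Branch-and-Bound and DPLL(T)

A node of the search is a conjunction of inequalities, initially empty. We process the nodes in any order, as follows.

1. Call `lp_solve`. If the node is infeasible, close it. Otherwise let $v$ be the returned point.
2. If some atom $ax\le c$ is undecided, branch into $ax\le c$ and $ax\ge c+1$.
3. Otherwise, if the decided atoms make $F$ false, close the node.
4. Otherwise, run Cuts-from-Slacks on $v$. Stop if it returns an integer point, and branch on the returned split if it does not.

For a conjunction, we may assert all the atoms at the root. The search is then that of [1] with a different branching rule.

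**Lemma 5** *Suppose that each inner node of a search tree has a real solution and branches on a split from a list of length $N$. Suppose also that no list entry is used twice on a path. Then the tree has at most $2(N+1)^{n+1}$ nodes.*

*Proof* Consider the $N$ hyperplanes $\pi x=\pi_0+\frac12$. They divide $\mathbb R^n$ into at most $\sum_{i\le n}\binom Ni\le(N+1)^n$ open cells.

Call an inner node *last* if both of its children are leaves. For each last node, take a real solution and perturb it slightly into an open cell. Two last nodes lie strictly on opposite sides of the hyperplane of their lowest common ancestor, so they receive different cells.

Every inner node lies on the path to a last node, and such a path has at most $N$ inner nodes. Hence there are at most $N(N+1)^n$ inner nodes, and at most $2N(N+1)^n+1$ nodes in all. ∎

**Theorem 2** *The search decides whether $F$ has an integer solution, and finds one if it exists. It visits at most $2(K+m+1)^{n+1}$ nodes, for every $b$, every choice of points by `lp_solve`, and every order of the nodes. For fixed $n$ it runs in polynomial time, provided that `lp_solve` does.*

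*Proof* Branching loses no integer point, and a closed node contains no integer solution of $F$. A point returned in step 4 satisfies all the decided literals, so it satisfies $F$.

Every branch uses one of the $m$ atoms or one of the at most $K$ splits of Theorem 1. No atom is decided twice on a path. A split returned in step 4 contains $v$, so no ancestor has used it. Lemma 5 now bounds the size of the tree.

By Lemma 4(b) and (c), all added constraints have polynomial length. For fixed $n$, the number $K$ is polynomial in $m$ and $\log\Delta$. ∎

The same rule can serve as the theory solver's source of case splits in DPLL(T) with splitting on demand [5]. It is invoked when the asserted literals make $F$ true propositionally and have a real solution $v$. Outcome (i) is then a model of $F$, and outcome (ii) is a split that excludes $v$.

By Theorem 1, the whole run creates at most $K$ distinct splits, regardless of decisions, backtracking, learning and restarts. This supplies the finite set of literals that the termination argument of [5] requires. When only the right-hand sides change between queries, the normals still come from the same set $D(A)$.

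### 4.2 An Improvement

The tree bound improves if the solver also makes branches that need not exclude $v$. After deciding the atoms, let it decide the splits

$$s_i\le\beta^k-2\quad\lor\quad s_i\ge\beta^k-1\qquad(1\le i\le2m,\ 1\le k\le\ell),$$

where $s_i=b_i-a_ix$. By Lemma 5, this top part of the tree has at most $2(2m\varphi)^{n+1}$ nodes.

Below each of its leaves, $I(v)$ and all the levels are constant. So are $B$ and the reduced basis. Only $6n^24^n$ splits can then occur, and Lemma 5 bounds the subtree by $2^{O(n^2)}$. The whole tree has $2^{O(n^2)}(m\varphi)^{n+1}$ nodes.

## 5 Lower Bounds

Consider any procedure that refutes a formula by combining splits with reasoning that is valid over the reals. This includes branch-and-bound, cuts derived from splits, and clause learning. The splits that it uses must cover every real solution of the formula, since an uncovered solution would satisfy everything that the procedure derives. We therefore bound the size of such covers.

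### 5.1 Dependence on the Number of Inequalities

**Theorem 3** *For all $n\ge2$ and $N\ge1$, there is a formula with $m=2nN$ atoms in $n$ variables that has no integer solution, and whose matrix has subdeterminants of magnitude at most 2. Covering its real solutions requires at least $2(m/4n)^n$ splits, even if their coefficients are unrestricted.*

For this formula, Theorem 1 gives $2^{O(n)}(m/n)^n$ splits.

*Proof* Let $f_i(x)=x_i$ for $i<n$, and let $f_n(x)=2x_n-x_1-\dots-x_{n-1}$. The formula is

$$\bigwedge_{i=1}^n\ \bigvee_{j=1}^N\ f_i(x)=c_{ij},$$

where $c_{ij}$ is even for $i<n$ and odd for $i=n$. Each equation counts as two atoms. A nonzero subdeterminant is, up to sign, either 1 or a coefficient of $f_n$.

Each $t\in\{1,\dots,N\}^n$ gives a real solution $p_t$ with $f_i(p_t)=c_{i,t_i}$, and there are no other real solutions. The last coordinate of $p_t$ lies in $\mathbb Z+\frac12$, and the others are integers.

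Suppose that a split contains $p_t$. Then the last entry of its normal $\pi$ is odd, and $\pi p_t=\pi_0+\frac12$. Writing $\pi=\sum_i\lambda_if_i$, we find that every $\lambda_i$ lies in $\mathbb Z+\frac12$, so none is zero. It therefore suffices to choose $c$ so that each hyperplane $\sum_i\lambda_if_i=\text{const}$ with all $\lambda_i\ne0$ contains $p_t$ for at most $2^{n-1}$ indices $t$.

Let $\chi_t\in\{0,1\}^{nN}$ be the indicator vector of the pairs $(i,t_i)$. For a set $U$ of indices, let $L_U$ be the span of the differences $\chi_t-\chi_{t'}$ with $t,t'\in U$. If such a hyperplane contains $p_t$ for all $t\in U$, then the vector $(\lambda_ic_{ij}/\lambda_1)_{ij}$ is orthogonal to $L_U$. Hence $c$ lies in the image of the polynomial map

$$L_U^\perp\times\mathbb R^{n-1}\to\mathbb R^{nN},\qquad(w,\rho_2,\dots,\rho_n)\mapsto(\rho_iw_{ij})_{ij},\qquad\text{where }\rho_1=1.$$

If $\dim L_U\ge n$, the domain has dimension less than $nN$. The image then lies in the zero set of a nonzero polynomial.

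There are finitely many sets $U$, and a nonzero polynomial cannot vanish on a product of infinite sets. So we can choose $c$ with the required parities outside all these zero sets. For this $c$, the indices $U$ on any such hyperplane satisfy $\dim L_U\le n-1$.

An affine space of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ vectors with entries in $\{0,1\}$. Thus $|U|\le2^{n-1}$, and a cover needs at least $N^n/2^{n-1}=2(m/4n)^n$ splits. ∎

### 5.2 Dependence on the Coefficients

**Theorem 4** *Fix $n\ge2$. For every sufficiently large prime $q$, there is a $2n\times n$ matrix $A$ with $a_{max}=q$ that has the following property. Let $2\le T\le q^{1/(4n)}$, and let $D$ be a set of normals. Suppose that for every integer $b$ for which $Ax\le b$ has no integer solution, the real solutions are covered by at most $T$ splits with normals in $D$. Then*

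$$|D|=\Omega\left(\Big(\frac{\log q}{\log(T\log q)}\Big)^{n-1}\right).$$

For this matrix, Theorem 1 and Corollary 1 achieve $|D|=O(\log^{n-1}q)$ with $T=O(\log^{n-1}q)$. The gap is a factor $O((\log\log q)^{n-1})$.

*Proof* **Choosing the matrix.** Put $E=4^n(1+\ln q)^{n-1}$ and $X=q^{n-1}/E$. Call $w\in\mathbb Z^n$ *bad* if $0<|w_i|<q$ for all $i$ and $\prod_i|w_i|\le X$. Summing over the first $n-1$ coordinates bounds the number of bad vectors by

$$2^nX(1+\ln q)^{n-1}=2^{-n}q^{n-1}<(q-1)^{n-1}.$$

Each bad vector is proportional modulo $q$ to exactly one vector $g=(1,g_2,\dots,g_n)$ with $0<g_i<q$. Choose a $g$ that is proportional to no bad vector.

Let $f_1(x)=qx_1-\sum_{i\ge2}g_ix_i$ and $f_i(x)=x_i$ for $i\ge2$. Let $A$ have the rows $\pm f_i$. If $\pi=\sum_i\lambda_if_i$ is integral with first entry $r$, then $q\lambda\equiv rg\pmod q$. By the choice of $g$, it follows that

$$\lambda\in\mathbb Z^n\qquad\text{or}\qquad\prod_i|\lambda_i|>\frac1{qE}. \tag{4}$$

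**Choosing the right-hand sides.** Put $\sigma=\lfloor\log q\rfloor-n-1$. A *shape* is a vector $t\in\mathbb Z^n$ with $\sum_it_i=\sigma$ and $t_i>\log T$ for all $i$. For large $q$, any integers $t_1,\dots,t_{n-1}$ in the interval $\big(\frac{\log q}{4n},\frac{\log q}{2n}\big]$ extend to a shape. So there are $\Omega(\log^{n-1}q)$ shapes.

For a shape $t$ and an integer $\theta$, consider the box

$$\theta\le f_1(x)\le\theta+2^{t_1},\qquad0\le f_i(x)\le2^{t_i}\quad(i\ge2).$$

It allows at most $2^{\sigma+n}<q$ integer vectors $s=f(x)$. Such a vector comes from an integer $x$ only if $\sum_ig_is_i\equiv0\pmod q$, where $g_1=1$. Averaging over $\theta$ modulo $q$ shows that for some $\theta$ the box has no integer point.

**Counting normals.** One of the splits covering this box contains at least a fraction $1/T$ of its volume. Integrating along the coordinate $f_i$ shows that a split with $\lambda_i\ne0$ contains at most a fraction $1/(|\lambda_i|2^{t_i})$. Hence some $\pi\in D$ satisfies

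$$|\lambda_i|\le T2^{-t_i}<1\qquad\text{for all } i.$$

We say that $\pi$ *serves* $t$. Since $\lambda\ne0$, the second alternative of (4) holds.

Put $\tau_i=\log(T/|\lambda_i|)$. Every shape served by $\pi$ has $t_i\le\tau_i$ for all $i$, and

$$\sum_i(\tau_i-t_i)<n\log T+\log(qE)-\sigma=O(\log(T\log q)).$$

So each $t_i$ has $O(\log(T\log q))$ possible values. A shape is determined by $n-1$ of its entries, so $\pi$ serves $O(\log^{n-1}(T\log q))$ shapes. Every shape is served by some normal in $D$, and the theorem follows. ∎

## 6 Related Work

**Procedures for SMT.** Our starting point is Cuts-from-Proofs [1]. Griggio [2] integrated it into a layered solver, and Christ and Hoenicke [3] extended it to mixed arithmetic. Termination without a priori bounds has been obtained in other ways. Bromberger [6] transforms a conjunction into a bounded one, and CutSat++ [7] uses Cooper-style elimination. The cube tests of Bromberger and Weidenbach [8] round a suitably deep point in the standard basis. Step 4 instead rounds the given point in a basis adapted to its slacks.

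**Lattice algorithms.** Lenstra [9] proved that integer programming is polynomial in fixed dimension, and a singly exponential algorithm has recently been announced [10]. Bhardwaj and Narayanan [11] construct split-cut proofs of polynomial length in fixed dimension. So polynomiality in fixed dimension is not new in itself.

One can also extract a branching rule from Lenstra's tree, by descending while $v$ is integral in the chosen directions. With polynomial-time basis reduction, this gives $2^{O(n^2)}$ splits per conjunction, which is better than our bound for conjunctions in very low dimension. That rule must approximate the polyhedron and its slices by ellipsoids, and its normals are chosen for the given $b$.

Theorem 1 replaces the quadratic exponent by $O(n\log((1+m/n)\varphi))$, with one lattice reduction per call. It covers all Boolean combinations at once and meets the threshold $n\,a_{max}$. We know of no earlier rule with these properties. Other practical methods reduce a basis with respect to the constraint matrix [12], the whole polyhedron [13], or an ellipsoid at an interior center [14].

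**Sources of the techniques.** Grouping points by the orders of magnitude of their slacks is the reflection-set method of Cook, Hartmann, Kannan and McDiarmid [15]. Dadush, Eisenbrand and Rothvoss [16] run an approximate integer programming algorithm in every such cell, and theirs is the closest technique to ours. We visit only the cells that the LP solver selects, and we count splits, which lets us use the coarse ratio $2^n$.

Step 2 computes an approximate barycentric spanner [17]. The alternative between a nearby lattice point and a short dual vector goes back to Lenstra [9], Babai [18] and Håstad [19]. Reducing multipliers modulo one is the classical device of Gomory and Chvátal. Kannan [20] and Eisenbrand and Shmonin [21] obtain, in fixed dimension, polynomially many flat directions that serve all right-hand sides.

**Lower bounds.** Counting fractional points is an established way to bound branching proofs from below [22]. Exponential lower bounds for resolution over inequalities, in the absence of Boolean variable bounds, appear in [23]. The exponent $n-1$ in Theorem 4 parallels the bound of Bárány, Howe and Lovász [24] for vertices of integer hulls. Our choice of $g$ is the standard existence argument for good lattice points [25].

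## Conclusion

Weighting the input inequalities by their slacks turns branching on proofs of unsatisfiability into a decision procedure that needs no variable bounds and is polynomial in fixed dimension. The rule takes polynomial time per call and never exceeds the coefficient threshold of Cuts-from-Proofs. In the two senses of Section 5, it uses nearly as few splits and normals as possible. Its practical performance remains to be measured.
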